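# Sharpness of the directional subdifferential estimate for the value function is undecidable for disjunctive programs with two parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Ye bounded the directional limiting and singular subdifferentials of the value function by sets of directional multipliers. Their tightest bounds hold under metric subregularity and directional inner calmness. We study how far these can be improved when the data are smooth and the constraint set is a finite union of convex polyhedral cones. With one parameter and a nonzero direction the bounds are exact. With two parameters, 15 variables and 20 constraint functions, no algorithm can decide from the constraint set whether some program with prescribed first derivatives attains the bound for the limiting subdifferential. With three parameters, again in fixed dimensions, the same holds for the singular subdifferential. Consequently, for two or more parameters, no computable estimate based on finitely many derivatives is best possible. For additively perturbed programs with complementarity constraints, it is undecidable from first-order data whether a given multiplier can occur as a directional subgradient.

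## 1. Introduction

We study the parametric program
$$
(P_x)\qquad \min_{y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Gamma ,
$$
with parameter $x\in\mathbb R^n$. Throughout, $f$ and $P$ are $C^1$, and $\Gamma\subseteq\mathbb R^p$ is a *polyhedral cone*, meaning a finite union of convex polyhedral cones. Every disjunctive program has this form near a reference point. This includes nonlinear programs and programs with complementarity constraints. We write $\mathcal F(x)$, $V(x)$ and $S(x)$ for the feasible set, optimal value and solution set of $(P_x)$.

Subgradients of $V$ are usually located by means of multipliers. Gauvin and Dubeau [9] did this for nonlinear programs under the Mangasarian–Fromovitz condition. Lucet and Ye [14] treated variational inequality constraints, and Guo, Lin, Ye and Zhang [12] obtained smaller multiplier sets for equilibrium constraints. Directional normal cones and subdifferentials were introduced by Ginchev and Mordukhovich [11] and by Gfrerer [10]. They were applied to value functions in [2, 4].

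Our starting point is the paper [1] of Bai and Ye. When the constraint system is metrically subregular in $(x,y)$ and $S$ is inner calm in direction $u$, they prove
$$
\partial V(\bar x;u)\subseteq M^1,\qquad \partial^\infty V(\bar x;u)\subseteq M^0. \tag{1.1}
$$
The sets $M^1$ and $M^0$ are computed from $\Gamma$, the first derivatives of $f$ and $P$, and the Dini derivatives of $V$ in direction $u$. Mao and Ye [15] have since studied such estimates in Asplund spaces.

Multiplier estimates can be strict; see for instance [6]. One may therefore hope for a best estimate, which keeps a vector only if it is a directional subgradient for some program with the given data. We show that, under the hypotheses of (1.1), this best estimate is not computable once $n\ge2$.

For each $n\ge 2$ we fix the dimensions, the direction $u$ and the first derivatives. We then construct rational polyhedral cones $\Gamma$ for which $M^1=M^0=u^\perp$ and one of two alternatives holds (Theorem 3.1).

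- Both inclusions in (1.1) are equalities for some polynomial program. Its value function is continuous near $\bar x$, and it can be chosen to agree with its linearization to any prescribed order.
- For every $C^1$ program with these data that satisfies the hypotheses of (1.1), both subdifferentials lie in one fixed line, and $0\notin\partial V(\bar x;u)$.

No algorithm tells the alternatives apart. Hence every computable closed-valued estimate that uses finitely many derivatives fails to improve on $M^1$ in infinitely many cases of the second kind (Corollary 3.1). Two parameters are needed, since (1.1) is exact when $n=1$ and $u\neq0$. For additively perturbed programs with complementarity constraints, we prove that it is undecidable whether a given multiplier can occur as a directional subgradient (Theorem 4.1).

For a single program with rational polynomial data, $\partial V(\bar x;u)$ is computable by Tarski's theorem [18], and the lower bounds we know for related questions concern complexity [5, 19]. The obstacle here is that an estimate must be valid for all higher-order terms.

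The source of undecidability is the theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [7] on extending maps into spheres. The closest earlier work is by Franek and Krčál [8], who used that theorem to show that robust solvability of three equations is undecidable. We borrow their link between extensions and robust zeros. The new step is to make a robust zero control the directional subdifferential without affecting the directional derivative of $V$, using only two parameters.

Section 2 contains definitions and the topological input. Section 3 proves the main theorem. Section 4 treats one parameter, convex constraint sets and complementarity constraints.

## 2. Preliminaries and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $e_j$ for unit vectors. We put $t^\pm=\max\{\pm t,0\}$, componentwise for vectors. The symbols $\widehat N$, $N$ and $\widehat\partial$ denote the regular normal cone, the limiting normal cone and the regular subdifferential [17]. The notation $x^k\xrightarrow{u}0$ means that $x^k=t_ku^k$ with $t_k\downarrow0$ and $u^k\to u$. The reference point is always the origin.

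**Definition 2.1 (Directional objects).** Consider sequences $x^k\xrightarrow{u}0$ with $V(x^k)\to V(0)$ and $\zeta^k\in\widehat\partial V(x^k)$. The set $\partial V(0;u)$ consists of all limits of such $\zeta^k$. The set $\partial^\infty V(0;u)$ consists of all limits of $\tau_k\zeta^k$ with $\tau_k\downarrow0$. The cone $N_\Gamma(0;h)$ consists of all limits of $\lambda^k\in\widehat N_\Gamma(a^k)$ with $a^k\xrightarrow{h}0$.

As in [3], $V'_-(0;u)$ and $V'_+(0;u)$ are the lower and upper limits of $(V(tu')-V(0))/t$ as $t\downarrow0$ and $u'\to u$.

**Definition 2.2 (Admissible problems).** A *linear model* $(\Gamma,f_0,P_0,u)$ consists of a polyhedral cone $\Gamma$, linear maps $f_0:\mathbb R^{n+m}\to\mathbb R$ and $P_0:\mathbb R^{n+m}\to\mathbb R^p$, and a direction $u\ne0$. A problem $(P_x)$ is *admissible* for the model if $f-f_0$ and $P-P_0$ vanish at the origin together with their first derivatives, $0\in S(0)$, and there is $\kappa>0$ with the following properties.

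- **(A1)** Metric subregularity: $\operatorname{dist}((x,y),\operatorname{gph}\mathcal F)\le\kappa\operatorname{dist}(P(x,y),\Gamma)$ near the origin.
- **(A2)** Inner calmness in direction $u$: whenever $x^k\xrightarrow{u}0$, there are $y^k\in S(x^k)$ with $\|y^k\|\le\kappa\|x^k\|$ for large $k$.

The *linear problem* is the one with $f=f_0$ and $P=P_0$.

For an admissible problem and $\alpha\in\{0,1\}$, put
$$
\begin{aligned}
\mathcal C&=\{v\mid P_0(u,v)\in\Gamma,\ V'_-(0;u)\le f_0(u,v)\le V'_+(0;u)\},\\
M^\alpha&=\{\zeta\mid(\zeta,0)=\alpha\nabla f_0+\nabla P_0^T\lambda,\ \lambda\in N_\Gamma(0;P_0(u,v)),\ v\in\mathcal C\}.
\end{aligned}
$$

**Theorem 2.1** ([1, Theorems 3.1(iv), 3.2(iv), 3.3(iv)]). *Every admissible problem satisfies $\partial V(0;u)\subseteq M^1$ and $\partial^\infty V(0;u)\subseteq M^0$. If $M^0=\{0\}$, then $V$ is Lipschitz around $0$ in direction $u$ and $\partial V(0;u)\ne\emptyset$.*

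Since $f\ge V$ on $\operatorname{gph}\mathcal F$, with equality at solutions, we have
$$
\zeta\in\widehat\partial V(x),\ y\in S(x)\ \Longrightarrow\ (\zeta,0)-\nabla f(x,y)\in\widehat N_{\operatorname{gph}\mathcal F}(x,y). \tag{2.1}
$$

We now put the extension problem into a convenient form.

**Definition 2.3 (Instances).** An *instance* consists of a graph on $\{1,\dots,d\}$, a set $I$ of vertices, and vectors $a_i\in\mathbb Q^3$ for $i\in I$. Put
$$
\begin{gathered}
X=\Big\{\xi\in\mathbb R^d_+\ \Big|\ \sum_i\xi_i=1,\ \operatorname{supp}\xi\text{ is a clique}\Big\},\\
A=\{\xi\in X\mid\operatorname{supp}\xi\subseteq I\},\qquad \phi(w)=\sum_{i\in I}w_ia_i .
\end{gathered}
$$
We require that cliques have at most five vertices, that $\|\phi\|\ge2$ on $A$, and that the six vectors $\pm2e_j$ occur among the $a_i$. The instance is *extendable* if $\phi|_A$ extends to a continuous map $X\to\mathbb R^3\setminus\{0\}$.

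By homogeneity,
$$
\|\phi(w)\|\ge2\sum_iw_i\quad\text{if } w\ge0\text{ and }\operatorname{supp}w\text{ is a clique contained in }I. \tag{2.2}
$$
By the homotopy extension property [13, Proposition 0.16], an instance is extendable as soon as some continuous $H:X\to\mathbb R^3\setminus\{0\}$ has $H|_A$ homotopic to $\phi|_A$ in $\mathbb R^3\setminus\{0\}$.

**Proposition 2.1.** *Extendability is undecidable. The extendable instances are recursively enumerable, and hence the other instances are not.*

**Proof.** By [7, Theorem 1.1(a)] with $k=2$, there is a fixed triangulation $Y$ of the 2-sphere for which the following is undecidable: given finite simplicial complexes $A'\subseteq X'$ with $\dim X'=4$ and a simplicial map $A'\to Y$, does the map extend continuously to $X'$?

By Steinitz's theorem we may realize $Y$ as the boundary of a convex polytope that has rational vertices and contains the ball of radius 2 about the origin. As $Y$ is a retract of $\mathbb R^3\setminus\{0\}$, we may equally ask for an extension into $\mathbb R^3\setminus\{0\}$.

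Take the simplices of $X'$ as vertices, and join two of them when one is a face of the other. Let $I$ consist of the simplices of $A'$, and let $a_i$ be the image of the barycenter of $i$. Then $(X,A)$ is the barycentric subdivision of $(X',A')$, and $\phi|_A$ is the given map. Adding to $I$ six isolated vertices with vectors $\pm2e_j$ produces an instance with the same answer.

By Weierstrass approximation and the homotopy extension property, an instance is extendable if and only if some rational polynomial map $H$ has no zero on $X$ and satisfies $\|H-\phi\|<2$ on $A$. Each candidate $H$ can be tested by Tarski's algorithm. ∎

Given an instance, define piecewise linear maps $\theta:X\to\mathbb R^d$ and $\Psi:X\to\mathbb R^3$ by
$$
\theta_i(\xi)=\min\{2,\,6d\xi_i-4\},\qquad\Psi(\xi)=\phi(\theta(\xi)^+).
$$
We have $\theta_i=-4$ when $\xi_i=0$, and $\theta_i=2$ when $\xi_i\ge1/d$. Therefore
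$$
\sum_i\theta_i^+\ge2,\qquad\|\theta\|_1\le4d,\qquad\theta_i+\theta_j\le-2\ \text{ for nonadjacent }i\ne j. \tag{2.3}
$$
In particular, $\theta(X)$ lies in the compact set
$$
Q=\Big\{q\in\mathbb R^d\ \Big|\ \sum_iq_i^+\ge1,\ \|q\|_1\le6d,\ q_i+q_j\le-\tfrac12\text{ for nonadjacent }i\ne j\Big\}.
$$

Part (i) of the next lemma is the argument of [8, Lemma 3.3]. Part (ii) provides one perturbation all of whose positive multiples remove the zeros. This will let us place the perturbation in terms of arbitrarily high order.

**Lemma 2.1.**

(i) *If the instance is not extendable, then every continuous $H:X\to\mathbb R^3$ with $\|H-\Psi\|<4$ on $A$ has a zero.*

(ii) *If it is extendable, there is a continuous $\Phi_0:Q\to\mathbb R^3$ such that $\|\phi(q^+)+\tau\Phi_0(q)\|\ge2\tau$ for all $q\in Q$ and $\tau>0$.*

**Proof.** (i) Let $\xi\in A$. Since $\operatorname{supp}\theta(\xi)^+\subseteq\operatorname{supp}\xi$, (2.2) and (2.3) show that $\|\Psi(\xi)\|\ge4$ and that the segment from $\phi(\xi)$ to $\Psi(\xi)$ avoids $0$. So $H|_A$, $\Psi|_A$ and $\phi|_A$ are homotopic in $\mathbb R^3\setminus\{0\}$. If $H$ had no zero, the instance would be extendable.

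(ii) Let $\tilde\phi$ be an extension. After multiplying it by $\max\{1,2/\|\tilde\phi\|\}$, we may assume $\|\tilde\phi\|\ge2$. For $q\in Q$ put
$$
\delta(q)=\min_{j\in I}q_j^-,\qquad g_i(q)=\begin{cases}(q_i+\frac14)^+,&i\in I,\\ \delta(q)\,q_i^+,&i\notin I.\end{cases}
$$
If $g_i(q)>0$, then $q_i>-\frac14$. Hence the support of $g(q)$ is a clique.

This support is nonempty. If $\delta(q)=0$, some $j\in I$ has $q_j\ge0$, so $g_j(q)>0$. If $\delta(q)>0$, some $i\notin I$ has $q_i>0$, so $g_i(q)>0$. Thus $\pi=g/\sum_ig_i$ maps $Q$ continuously into $X$. Let $\Phi_0=\tilde\phi\circ\pi$.

If $\delta(q)>0$, then $\phi(q^+)=0$ and the inequality is clear. If $\delta(q)=0$, then $\pi(q)\in A$, and its support contains every $i\in I$ with $q_i>0$. So $\phi(q^+)+\tau\Phi_0(q)=\phi(w)$ for some $w\ge\tau\pi(q)$ with the same support as $\pi(q)$. Now apply (2.2). ∎

## 3. Undecidability of the sharpness of the estimates

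Fix $n\ge2$, and put $m=n+13$ and $p=2n+16$. Write
$$
y=(\eta,\mu,\chi,\omega)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R^{10}\times\mathbb R^3 .
$$
Write points of $\mathbb R^p$ as $(s,y,\rho,z)\in\mathbb R^{n-1}\times\mathbb R^m\times\mathbb R\times\mathbb R^3$. The coordinates of $s$ and $\mu$ are indexed by $2,\dots,n$, like those of $x'=(x_2,\dots,x_n)$. The linear data are the same for all instances:
$$
f_0(x,y)=\eta,\qquad P_0(x,y)=(x',y,0,0),\qquad u=e_1. \tag{3.1}
$$

Given an instance, let $E\xi=\sum_i\xi_i(1,i,\dots,i^9)\in\mathbb R^{10}$. Two points of $X$ differ in at most ten coordinates, so $E$ is injective on $X$ by the Vandermonde determinant. The first coordinate of $E\xi$ equals 1 on $X$.

Abbreviate $\hat\eta=\eta-\|\mu\|_1$, and let $\Gamma$ be the union of the four sets
$$
\begin{array}{lllll}
\Gamma_0:& &\hat\eta\ge-|s_2|,&\chi=0,&\omega=0;\\
\Gamma_*:&s=0,&\hat\eta\ge-(\rho-\|z\|_1)^+,&\chi=0,&\omega=0;\\
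\Gamma_+:&s_2\ge0,&\hat\eta\ge-|s_2|-2\rho^+,&\chi=\rho^+E\xi,&\omega=0;\\
\Gamma_-:&s_2\le0,&\hat\eta\ge-|s_2|-2\rho^+,&\chi=\rho^+E\xi,&\omega=\rho^+\Psi(\xi)+z.
\end{array}
$$
The last two lines are required to hold for some $\xi\in X$. In the auxiliary variable $\rho^+\xi$, all conditions are piecewise linear and positively homogeneous. Eliminating this variable shows that $\Gamma$ is a rational polyhedral cone, computable from the instance.

The piece $\Gamma_*$ produces all multipliers in $u^\perp$, but $\Gamma_+$ and $\Gamma_-$ offer lower objective values. Where $\rho\Psi(\xi)+z=0$ these two pieces meet, and together they allow both signs of $s_2$. Higher-order terms can make both infeasible only if they can separate them.

**Theorem 3.1.** *Let $n\ge2$, and consider the linear model constructed above from an instance.*

(i) *The linear problem is admissible, with value function $-|x_2|$. Every admissible problem has $V'_\pm(0;u)=0$ and $M^1=M^0=u^\perp$.*

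(ii) *If the instance is not extendable, then every admissible problem satisfies*
$$
\partial V(0;u)\subseteq\{te_2\mid|t|\ge1\},\qquad\partial^\infty V(0;u)\subseteq\mathbb Re_2 .
$$

(iii) *If the instance is extendable, then for every integer $r\ge1$ there is an admissible polynomial problem with*
$$
\partial V(0;u)=\partial^\infty V(0;u)=u^\perp .
$$
*It has $f=f_0$, $P=P_0+O(\|(x,y)\|^{r+1})$ and $S(0)=\{0\}$. Near the origin, $V$ is continuous and $V(x)=-|x_2|+O(x_1^{2r})$.*

**Proof.** (i) We first show that (A1) is automatic. Write $b=(\rho,z)$, and take $(s,y,b)\in\Gamma$ and $b'\in\mathbb R^4$. Keep the piece, $s$, $\mu$, $\xi$ and the slack in the inequality for $\hat\eta$. This gives $(s,y',b')\in\Gamma$ with $\|y'-y\|\le L\|b'-b\|$, where $L$ depends only on the instance.

Let $\lambda=(\lambda_s,\lambda_y,\lambda_b)$ be a regular normal at $(s,y,b)$. Taking $b'=b+t\lambda_b$ and letting $t\downarrow0$ gives
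$$
\|\lambda_b\|\le L\|\lambda_y\|. \tag{3.2}
$$
This inequality passes to limiting normals. Hence $\lambda\in N_\Gamma(0)$ and $\nabla P_0^T\lambda=0$ imply $\lambda=0$. By the Mordukhovich criterion [17, Example 9.44], (A1) holds for every $C^1$ map $P$ with linearization $P_0$.

At $b=0$ all four pieces are contained in $\Gamma_0$. So the linear problem has the unique solution $(-|x_2|,0,0,0)$ and is admissible.

Now take any admissible problem, and let $Y$ be the $y$-block of $P$. By the implicit function theorem, $Y(x,y)=0$ has a solution $y=o(\|x\|)$. For this $y$ we have $P(x,y)\in\Gamma_0$, so $V'_+(0;u)\le0$.

Conversely, let $x^k=t_ku^k\xrightarrow{u}0$, and take $y^k$ from (A2). The components $s_2$ and $\rho$ of $P(x^k,y^k)$ are $o(t_k)$, and its component $\eta$ is $V(x^k)+o(t_k)$. Since $\eta\ge-|s_2|-2|\rho|$ on $\Gamma$, we get $V'_-(0;u)\ge0$.

It follows that $\mathcal C=\{0\}$ and
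$$
M^\alpha=\{(0,\lambda_s)\mid\lambda\in N_\Gamma(0),\ \lambda_y=(-\alpha,0,0,0)\}\subseteq u^\perp .
$$
Consider the point with $\eta=-1$, $\rho=1$ and all other coordinates zero. Near it, $\Gamma$ coincides with $\Gamma_*$, where $s=0$ and $\eta+\rho\ge0$. Thus every $\lambda$ with $\lambda_\eta=\lambda_\rho=-\alpha$, arbitrary $\lambda_s$ and all other components zero is a regular normal there. As $\Gamma$ is a cone, such a $\lambda$ lies in $N_\Gamma(0)$. Hence $M^\alpha=u^\perp$.

(ii) Let $x^k\xrightarrow{u}0$, $\zeta^k\in\widehat\partial V(x^k)$ and $\tau_k\zeta^k\to\zeta$. Here either $\tau_k\equiv1$ and $\alpha=1$, or $\tau_k\downarrow0$ and $\alpha=0$. By (A2), choose $y^k\in S(x^k)$ with $y^k\to0$. Put $P^k=P(x^k,y^k)$.

*Step 1: $P^k\in\Gamma_0\cup\Gamma_+\cup\Gamma_-$ for large $k$.* Otherwise $P^k\in\Gamma_*\setminus\Gamma_0$ along a subsequence. Its components then satisfy
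$$
\chi=0,\qquad\omega=0,\qquad\rho_k>\|z^k\|_1,\qquad\hat\eta_k\ge-\rho_k .
$$
Also $\rho_k\to0$. Define
$$
\widetilde P_k(v)=\rho_k^{-1}P(x^k,y^k+\rho_kv),
$$
and denote its $y$-, $\rho$- and $z$-blocks by $Y_k$, $R_k$ and $Z_k$. Uniformly on bounded sets, $\nabla Y_k$ tends to the identity, while $\nabla R_k$ and $\nabla Z_k$ tend to zero. Moreover $R_k(0)=1$ and $\|Z_k(0)\|\le1$.

For $\xi\in X$, consider the equation
$$
Y_k(v)-Y_k(0)=\big(-\tfrac12,\,0,\,R_k(v)E\xi,\,0\big). \tag{3.3}
$$
Its solutions are the fixed points of
$$
v\mapsto v-Y_k(v)+Y_k(0)+\big(-\tfrac12,\,0,\,R_k(v)E\xi,\,0\big).
$$
This map sends $0$ to $(-\frac12,0,E\xi,0)$. On any fixed ball its Lipschitz constant tends to zero, uniformly in $\xi$. By the contraction principle, for large $k$ equation (3.3) has a solution $v_k(\xi)$ that is continuous in $\xi$ and converges uniformly to $(-\frac12,0,E\xi,0)$.

The continuous map
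$$
H_k(\xi)=R_k(v_k(\xi))\,\Psi(\xi)+Z_k(v_k(\xi))
$$
satisfies $\|H_k-\Psi\|\le1+o(1)$ on $X$. By Lemma 2.1(i) it has a zero $\xi^k$. Put $v^k=v_k(\xi^k)$. The point $\widetilde P_k(v^k)$ has $\rho=R_k(v^k)\to1$, and for large $k$
$$
\hat\eta\ge-\tfrac32\ge-2\rho,\qquad\chi=\rho E\xi^k,\qquad\omega=0=\rho\Psi(\xi^k)+z .
$$
It therefore lies in $\Gamma_+$ if its component $s_2$ is nonnegative, and in $\Gamma_-$ otherwise. So $y^k+\rho_kv^k\in\mathcal F(x^k)$. But
$$
f(x^k,y^k+\rho_kv^k)-f(x^k,y^k)=\rho_k\big(-\tfrac12+o(1)\big)<0,
$$
which contradicts $y^k\in S(x^k)$.

*Step 2: the limit $\zeta$.* By Step 1, after passing to a subsequence there is a sign $\epsilon\in\{1,-1\}$ such that $P^k+tP_0(h)\in\Gamma$ for all $t\ge0$ and each of the vectors
$$
h=\big(\epsilon e_2,\,(-1,0,0,0)\big),\qquad h=(\pm e_j,0)\quad(j\ne2).
$$
Indeed, take $\epsilon=\pm1$ on $\Gamma_\pm$, and choose $\epsilon$ with $\epsilon s_2\ge0$ on $\Gamma_0$. These three pieces do not involve $s_3,\dots,s_n$, and $P_0(e_1,0)=0$.

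For such an $h$, (A1) gives
$$
\operatorname{dist}\big((x^k,y^k)+th,\operatorname{gph}\mathcal F\big)\le\kappa t\,\|\nabla P(x^k,y^k)h-P_0(h)\|+o(t)\qquad(t\downarrow0).
$$
Hence there are tangent vectors $h^k$ to $\operatorname{gph}\mathcal F$ at $(x^k,y^k)$ with $h^k\to h$. By (2.1), $\langle(\zeta^k,0),h^k\rangle\le\nabla f(x^k,y^k)h^k$. Multiplying by $\tau_k$ and passing to the limit gives $\langle(\zeta,0),h\rangle\le\alpha f_0(h)$. Thus $\zeta_j=0$ for $j\neq2$, and $\epsilon\zeta_2\le-\alpha$. This proves (ii).

(iii) Take $\Phi_0$ from Lemma 2.1(ii). Since $E$ is injective on the compact set $X$, there is a polynomial map $\Phi:\mathbb R^{10}\to\mathbb R^3$ with $\|\Phi(E\xi)-\Phi_0(\theta(\xi))\|\le1$ on $X$. Consequently
$$
\|\Psi(\xi)+\tau\Phi(E\xi)\|\ge\tau\qquad(\xi\in X,\ \tau>0). \tag{3.4}
$$
Multiplying monomials by powers of the first coordinate does not change $\Phi$ on $E(X)$. So we may take $\Phi$ homogeneous of some degree $D>r$. Put
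$$
K=2rD,\qquad\rho=x_1^{2r},\qquad\sigma(y)=\|\omega\|^{2r}-\tfrac12\chi_1^K .
$$
Define $f=f_0$ and $P(x,y)=(s,y,\rho,\Phi(\chi))$, where
$$
s=x'+\rho^K\mu+(\sigma(y),0,\dots,0).
$$
Every nonlinear term has degree greater than $r$. From now on let $\rho<\frac14$, and let $C$ denote constants independent of $x$ and $y$.

*Admissibility.* Every feasible $y$ satisfies $\|\chi\|+\|\omega\|+|\sigma(y)|\le C\rho$. Therefore
$$
\eta\ge\|\mu\|_1-|s_2|-2\rho\ge\tfrac12\|\mu\|_1-|x_2|-C\rho .
$$
The point $(-|x_2|,0,0,0)$ is feasible. So $S(x)$ is nonempty and lies within distance $C\rho$ of that point. This gives $S(0)=\{0\}$, (A2) and $V(x)=-|x_2|+O(\rho)$. Condition (A1) was proved in (i).

*Continuity.* The expansion of $V$ gives continuity where $x_1=0$. Lower semicontinuity holds at the other points because $S$ is locally bounded and $\operatorname{gph}\mathcal F$ is closed. For upper semicontinuity at a point with $x_1\ne0$, take a solution there and keep its piece, $\xi$ and $s$ fixed. The constraints then determine $\chi$, $\omega$, $\mu$ and the least feasible $\eta$ as continuous functions of $x$.

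*The subdifferentials.* Let $\rho>0$. We examine the four pieces.

On $\Gamma_+$ we have $\sigma=-\frac12\rho^K$. On $\Gamma_-$, (3.4) with $\tau=\rho^{D-1}$ gives
$$
\|\omega\|=\|\rho\Psi(\xi)+\rho^D\Phi(E\xi)\|\ge\rho^D,
$$
so $\sigma\ge\frac12\rho^K$. In both cases $\sigma s_2\le0$, and hence
$$
|x_2+\rho^K\mu_2|=|s_2-\sigma|\ge|s_2|+\tfrac12\rho^K .
$$
It follows that $|\mu_2|\ge|s_2|+\frac12-\rho^{-K}|x_2|$. So on these two pieces
$$
\eta\ge\tfrac12-2\rho-\rho^{-K}|x_2| .
$$

On $\Gamma_0$ we have $\sigma=0$ and $\eta\ge\|\mu\|_1-|x_2+\rho^K\mu_2|\ge-|x_2|$.

On $\Gamma_*$ we have $\sigma=0$, $z=0$ and $\mu=-\rho^{-K}x'$. The least feasible $\eta$ is $-\rho+\rho^{-K}\|x'\|_1$.

At $x=te_1$ with small $t>0$, the last value is negative and the other bounds are nonnegative. So in a neighborhood of $te_1$,
$$
V(x)=-x_1^{2r}+x_1^{-2rK}\|x'\|_1 .
$$
Thus $(-2rt^{2r-1},\zeta')\in\widehat\partial V(te_1)$ whenever $\|\zeta'\|<t^{-2rK}$. Fix any $\bar\zeta\in\mathbb R^{n-1}$ and let $t\downarrow0$. The choice $\zeta'=\bar\zeta$ gives $(0,\bar\zeta)\in\partial V(0;u)$. The choice $\zeta'=\bar\zeta/t$, with scaling factor $t$, gives $(0,\bar\zeta)\in\partial^\infty V(0;u)$. The reverse inclusions follow from (i) and Theorem 2.1. ∎

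To turn this into a lower bound, we specify the competing estimates.

**Definition 3.1 (Effective estimates).** An *estimate of order $r$* assigns a closed set to the following input: $\Gamma$, $u$, the derivatives of $f$ and $P$ at the origin up to order $r$, and $V'_\pm(0;u)$. The set must contain $\partial V(0;u)$ for every admissible polynomial problem with this input whose value function is continuous near $0$. The estimate is *effective* if some algorithm, given a rational input and a rational vector $\zeta$, halts exactly when $\zeta$ is outside the set.

By Tarski's theorem, this covers every closed-valued estimate given by a first-order formula over the reals that can be computed from the input. The formula may contain any number of quantifiers over multipliers and critical directions.

**Corollary 3.1.** *Fix $n\ge2$ and the data (3.1).*

(i) *Given a rational polyhedral cone $\Gamma\subseteq\mathbb R^{2n+16}$, it is undecidable whether some admissible problem has $\partial V(0;u)=M^1$. The same holds for the property $0\in\partial V(0;u)$ and, if $n\ge3$, for the property $\partial^\infty V(0;u)=M^0$.*

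(ii) *For every effective estimate of any finite order $r$, there are infinitely many nonextendable instances for which the set assigned to the linear problem contains $u^\perp$.*

(iii) *For extendable instances, the least degree of an admissible polynomial problem with $0\in\partial V(0;u)$ is not bounded by any computable function of the instance.*

**Proof.** (i) By Theorem 3.1, each property occurs exactly for the extendable instances. Apply Proposition 2.1.

(ii) For an extendable instance, the problem in Theorem 3.1(iii) has the same input as the linear problem. So the assigned set contains $u^\perp$. A closed set that does not contain $u^\perp$ misses a rational point of it, and running the algorithm on all such points in parallel detects this. If only finitely many nonextendable instances escaped detection, the nonextendable instances would be recursively enumerable. This contradicts Proposition 2.1.

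(iii) The existence of such a problem of degree at most a given number is a first-order sentence over the reals, with the coefficients as quantified variables. A computable bound would therefore decide extendability. ∎

**Remark 3.1.** By (3.2), for $n=2$ the abnormal multipliers $\{\lambda\in N_\Gamma(0)\mid\nabla_yP_0^T\lambda=0\}$ lie on a single line. In comparison, robust solvability of piecewise linear systems is decidable for one or two equations [8, Theorem 1.2]. In our construction the three equations are not constraints. They only describe where $\Gamma_+$ and $\Gamma_-$ meet.

**Remark 3.2.** The value function in Theorem 3.1(iii) is continuous near $0$ but not Lipschitz in direction $u$. We make no claim about programs without nonzero abnormal multipliers, or about improving the Lipschitz criterion $M^0=\{0\}$. Estimates that inspect the functions on a whole neighborhood, such as the enhanced multipliers in [12], fall outside Definition 3.1.

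## 4. Application to special cases

We first identify two cases in which the bound for the limiting subdifferential cannot be improved. We then show that undecidability also occurs for the standard complementarity set.

### 4.1. One parameter

**Proposition 4.1.** *If $n=1$, every admissible problem has a directional derivative $V'(0;u)$, and*
$$
\partial V(0;u)=M^1=\{V'(0;u)/u\},\qquad\partial^\infty V(0;u)=M^0=\{0\}.
$$

**Proof.** A regular normal to a cone is orthogonal to its base point, so $N_\Gamma(0;h)\subseteq h^\perp$. Hence each $\zeta\in M^\alpha$ satisfies
$$
\zeta u=\alpha f_0(u,v)\quad\text{for some }v\in\mathcal C. \tag{4.1}
$$
Apply (A2) along a sequence realizing $V'_-(0;u)$. This gives $\bar v$ with $P_0(u,\bar v)\in\Gamma$ and $f_0(u,\bar v)=V'_-(0;u)$. So $\mathcal C\ne\emptyset$, and (4.1) gives $M^0=\{0\}$. By Theorem 2.1, $V$ is Lipschitz in direction $u$ and $\partial V(0;u)\neq\emptyset$. In particular $\partial^\infty V(0;u)=\{0\}$.

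Since $\operatorname{dist}(P(tu,t\bar v),\Gamma)=o(t)$, (A1) gives points of $\operatorname{gph}\mathcal F$ of the form $t(u,\bar v)+o(t)$. The Lipschitz property then yields $V(tu)\le tf_0(u,\bar v)+o(t)$. So $V'_+(0;u)=V'_-(0;u)$, and (4.1) gives
$$
\emptyset\ne\partial V(0;u)\subseteq M^1\subseteq\{V'(0;u)/u\}.\qquad∎
$$

### 4.2. Convex constraint sets

Suppose that $\Gamma$ is convex and that the linear problem is admissible, with value function $V_0$. Then linear programming duality shows that no first-order estimate is smaller than $M^1$.

Indeed, let $\zeta\in M^1$ arise from $\lambda$ and $v$. Then $\lambda$ is polar to $\Gamma$ and orthogonal to $P_0(u,v)$. Every feasible pair of the linear problem satisfies
$$
f_0(x,y)=\langle\zeta,x\rangle-\langle\lambda,P_0(x,y)\rangle\ge\langle\zeta,x\rangle,
$$
with equality at $t(u,v)$ for $t\ge0$. Thus $\zeta\in\widehat\partial V_0(tu)$ for all $t>0$, and $\zeta\in\partial V_0(0;u)$.

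### 4.3. Additive perturbations of complementarity constraints

Let $\mathcal D=\{(a,b)\in\mathbb R^2_+\mid ab=0\}$. Its regular normal cone is $\{0\}\times\mathbb R$ where $a>0$, is $\mathbb R\times\{0\}$ where $b>0$, and is $\mathbb R^2_-$ at the origin.

Given an instance, now let $y=(\beta,\gamma,w,w')\in\mathbb R^{2+2d}$ and $q=w-w'$. Let $Gy\in\mathbb R^l$ list the quantities
$$
\sum_i(w_i+w_i')-\gamma,\qquad-\beta-\sum_iw_i,\qquad q_i+q_j-\beta-\frac{\gamma}{12d}\quad(i\ne j\text{ nonadjacent}).
$$
Put $By=(y,Gy,\phi(w))$ and $\langle c,y\rangle=6d\beta+\gamma$. Consider the model
$$
\Gamma=\mathcal D^{d+1}\times\mathbb R^l_-\times\{0\}^3,\qquad f_0=\langle c,y\rangle,\qquad P_0=x+By,\qquad u=Be_\gamma, \tag{4.2}
$$
where the complementary pairs are $(\beta,\gamma)$ and $(w_i,w_i')$. Define two vectors in $\mathbb R^p$ by their components:

| | $\beta$ | $\gamma$ | each $w_i$ | each $w_i'$ | row 1 of $G$ | row 2 of $G$ | others |
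|---|---|---|---|---|---|---|---|
| $\bar\lambda_1$ | $0$ | $6d$ | $-1$ | $-6d-1$ | $6d+1$ | $6d$ | $0$ |
| $\bar\lambda_0$ | $0$ | $1$ | $-1$ | $-1$ | $1$ | $0$ | $0$ |

Let $e=(e_\beta,0,0)\in\Gamma$. For $\alpha\in\{0,1\}$ and $\rho>0$, direct inspection gives
$$
\alpha c+B^T\bar\lambda_\alpha=0,\qquad\langle\bar\lambda_\alpha,a-\rho e\rangle\le0\ \text{ for all }a\in\Gamma\text{ near }\rho e. \tag{4.3}
$$

**Theorem 4.1.** *Consider the model (4.2) constructed from an instance.*

(i) *The linear problem is admissible. Every admissible problem has $V'_\pm(0;u)=-1$, $\bar\lambda_1\in M^1$ and $\bar\lambda_0\in M^0$.*

(ii) *If the instance is not extendable, then $\bar\lambda_1\notin\partial V(0;u)$ and $\bar\lambda_0\notin\partial^\infty V(0;u)$ for every admissible problem.*

(iii) *If it is extendable, then for every $r\ge1$ there is a homogeneous polynomial map $\Theta$ of degree greater than $r$ such that the problem*
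$$
f=f_0,\qquad P(x,y)=x+By+(0,0,\Theta(y)) \tag{4.4}
$$
*is admissible and has $\bar\lambda_1\in\partial V(0;u)$ and $\bar\lambda_0\in\partial^\infty V(0;u)$.*

*Hence, for either subdifferential, it is undecidable whether the given multiplier belongs to it for some admissible problem.*

**Proof.** (i) Let $\Gamma'\subseteq\Gamma$ be the convex piece on which the components $\beta$ and $w'$ vanish. The equations $\beta=0$, $w'=0$, $\phi(w)=0$ are independent. Since the vectors $\pm2e_j$ occur among the $a_i$, there is $w>0$ with $\phi(w)=0$. With this $w$, with $\beta=0$, $w'=0$ and with large $\gamma$, all inequalities defining $\Gamma'$ are strict at $By$.

So the Mangasarian–Fromovitz condition holds in $y$ for $\Gamma'$. By Robinson's stability theorem [16], every $C^1$ map $P$ with linearization $P_0$ satisfies
$$
\operatorname{dist}(y,\mathcal F(x))\le C\operatorname{dist}(P(x,y),\Gamma')\quad\text{near the origin}. \tag{4.5}
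$$

In a problem of the form (4.4), including $\Theta=0$, all coordinates of a feasible $y$ are at least $-\|x\|$, and $\sum_i(w_i+w_i')\le\gamma+\|x\|$. Therefore
$$
\|y\|\le C(\|x\|+\langle c,y\rangle^+). \tag{4.6}
$$
Together with (4.5) at $y=0$, this shows that for small $x$ solutions exist and have norm $O(\|x\|)$. Condition (A1) holds because the perturbation is additive. So all these problems are admissible.

For any admissible problem, (4.5) at $(tu',-te_\gamma)$ gives $V'_+(0;u)\le-1$. By (A2), there is $v$ with $V'_-(0;u)=\langle c,v\rangle$ and $B(e_\gamma+v)\in\Gamma$. Then $e_\gamma+v\ge0$, so $V'_-(0;u)\ge-1$. Thus $-e_\gamma\in\mathcal C$ and $P_0(u,-e_\gamma)=0$. Now (4.3) gives $\bar\lambda_\alpha\in M^\alpha$.

(ii) Suppose that $\tau_k\zeta^k\to\bar\lambda_\alpha$, with $x^k$, $\zeta^k$, $\tau_k$, $y^k$ and $P^k$ as in the proof of Theorem 3.1(ii). The Jacobian of $P$ has full row rank near the origin. By (2.1) and [17, Exercise 6.7], there is $\lambda^k\in\widehat N_\Gamma(P^k)$ with
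$$
\zeta^k=\nabla_xf(x^k,y^k)+\nabla_xP(x^k,y^k)^T\lambda^k .
$$
Hence $\tau_k\lambda^k\to\bar\lambda_\alpha$. For large $k$, the $\gamma$-component of $\lambda^k$ is positive, and its $w$- and $w'$-components are negative. The description of $\widehat N_{\mathcal D}$ then forces the first block of $P^k$ to be $\rho_ke_\beta$, with $\rho_k>0$ and $\rho_k\to0$.

Write
$$
\rho_k^{-1}\big(P(x^k,y^k+\rho_kv)-P^k\big)=(Y_k(v),G_k(v),H_k(v)).
$$
These maps converge to $v\mapsto Bv$ in $C^1$ on bounded sets. Put $v(\xi)=(-1,5d,\theta(\xi)^+,\theta(\xi)^-)$. By (2.3),
$$
e_\beta+v(\xi)\in\mathcal D^{d+1},\qquad Gv(\xi)\le-1\ \text{ componentwise},\qquad\langle c,v(\xi)\rangle=-d .
$$
As for (3.3), the contraction principle gives continuous maps $v_k$ on $X$ with $Y_k(v_k(\xi))=v(\xi)$ and $v_k\to v$ uniformly. For large $k$ we have $G_k\circ v_k<0$. Also $H_k\circ v_k\to\Psi$ uniformly, so $H_k\circ v_k$ has a zero $\xi^k$ by Lemma 2.1(i).

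Thus $y^k+\rho_kv_k(\xi^k)\in\mathcal F(x^k)$. Its objective value is $V(x^k)+\rho_k(-d+o(1))<V(x^k)$, a contradiction.

(iii) Choose a polynomial map $\Phi$ within distance 1 of $\Phi_0$ on $Q$. By Lemma 2.1(ii), $\phi(q^+)+\tau\Phi(q)\ne0$ for all $q\in Q$ and $\tau>0$. For $D>r+\deg\Phi$, put
$$
\Theta(y)=(-\beta)^D\,\Phi(-q/\beta).
$$
This is a homogeneous polynomial of degree $D$ that does not involve $\gamma$. The resulting problem is admissible by (i).

Let $\rho>0$, and let $y\in\mathcal F(\rho e)$ satisfy $\langle c,y\rangle\le0$. Complementarity gives $w=q^+$ and $w'=q^-$. Suppose $\gamma>0$. Then $\beta=-\rho$ and $\gamma\le6d\rho$, so $Gy\le0$ implies $q/\rho\in Q$. The three equations become
$$
\phi((q/\rho)^+)+\rho^{D-1}\Phi(q/\rho)=0,
$$
which is impossible. Hence $\gamma=0$. The first two rows of $G$ now give $w=w'=0$ and $\beta\ge0$, so $y=0$. Therefore $S(\rho e)=\{0\}$ and $V(\rho e)=0$.

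We claim that $\lambda=\bar\lambda_1+\tau\bar\lambda_0\in\widehat\partial V(\rho e)$ for all $\tau\ge0$. It suffices to test sequences $x^j\to\rho e$ with $\limsup_j V(x^j)\le0$. By (4.6), solutions $y^j\in S(x^j)$ exist for large $j$ and are bounded. By the previous paragraph they converge to $0$. Since $\lambda$ vanishes on the three equations, (4.3) gives
$$
0\ge\langle\lambda,P(x^j,y^j)-\rho e\rangle=\langle\lambda,x^j-\rho e\rangle-V(x^j)
$$
for large $j$. This proves the claim.

Finally, $P(x+tu,y-te_\gamma)=P(x,y)$, so $V(x+tu)=V(x)-t$. Hence $\bar\lambda_1+\tau\bar\lambda_0\in\widehat\partial V(tu+t^2e)$ and $V(tu+t^2e)=-t$ for $t>0$. Let $t\downarrow0$. The choice $\tau=0$ gives $\bar\lambda_1\in\partial V(0;u)$. The choice $\tau=1/t$, with scaling factor $t$, gives $\bar\lambda_0\in\partial^\infty V(0;u)$.

The last assertion follows from (ii), (iii) and Proposition 2.1. ∎

## References

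[1] K. Bai, J. J. Ye, Directional subdifferential of the value function, arXiv:2211.12597.

[2] K. Bai, J. J. Ye, Directional necessary optimality conditions for bilevel programs, Math. Oper. Res. 47 (2022), 1169–1191.

[3] K. Bai, J. J. Ye, Directional derivative of the value function for parametric set-constrained optimization problems, arXiv:2311.03604.

[4] M. Benko, H. Gfrerer, J. V. Outrata, Calculus for directional limiting normal cones and subdifferentials, Set-Valued Var. Anal. 27 (2019), 713–745.

[5] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

[6] J. Bolte, E. Pauwels, C. Traoré, The adjoint state method for parametric definable optimization without smoothness or uniqueness, arXiv:2603.26503.

[7] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner, Extendability of continuous maps is undecidable, Discrete Comput. Geom. 51 (2014), 24–66.

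[8] P. Franek, M. Krčál, Robust satisfiability of systems of equations, J. ACM 62 (2015), Article 26; numbering as in arXiv:1402.0858.

[9] J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Programming Stud. 19 (1982), 101–119.

[10] H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs, Set-Valued Var. Anal. 21 (2013), 151–176.

[11] I. Ginchev, B. S. Mordukhovich, On directionally dependent subdifferentials, C. R. Acad. Bulgare Sci. 64 (2011), 497–508.

[12] L. Guo, G.-H. Lin, J. J. Ye, J. Zhang, Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints, SIAM J. Optim. 24 (2014), 1206–1237.

[13] A. Hatcher, Algebraic Topology, Cambridge University Press, 2002.

[14] Y. Lucet, J. J. Ye, Sensitivity analysis of the value function for optimization problems with variational inequality constraints, SIAM J. Control Optim. 40 (2001), 699–723.

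[15] W. Mao, J. J. Ye, Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241.

[16] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976), 497–513.

[17] R. T. Rockafellar, R. J-B Wets, Variational Analysis, Springer, 1998.

[18] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

[19] L. Tian, A. M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224.
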